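\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[UKenglish]{babel}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Stability of Algorithmic Collusion\\
\vspace{.1in}
\large A Short Proof of the Folk Theorem for Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Folk Theorem for $Q$-learning of Ashkenazi-Golan, Mergoni Cecchelli, Plumb and Possnig: independent learners initialised near a strict finite-recall equilibrium keep its policy forever, and earn approximately its payoffs, with high probability. The proof consists of one induction and Markov's inequality, and it allows a larger class of learning schedules. We also prove their companion theorem on $q$-replicator dynamics, for every $q\ge0$ in behavioural strategies and for $q=0$ in mixed strategies. An example shows that the remaining case, mixed strategies with $q>0$, is false.
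\end{abstract}

\section{Introduction}

Prices and bids are now often set by programs that learn from the rewards they collect. In simulations, such programs can sustain high prices by punishing one another \citep{calvano}. This raises the question of which outcomes of a repeated game survive when all players keep learning. \citet{AMPP} answer with a Folk Theorem: any payoff implemented by a strict subgame-perfect equilibrium with finite recall survives, if learning starts close enough to that equilibrium.

Our contribution is a simpler proof. The main theorem (their Theorem~4.1) concerns $Q$-learning, and we derive it from two observations. First, the $Q$-tables can move away from their equilibrium values only when an opponent explores, and then only by a constant times the stepsize. Second, the $n$-th update of an entry cannot come before period $n$. With stepsize $\gamma/n$ and exploration rate $\gamma/t$, the expected harm done over the whole infinite horizon is therefore of order $\sum_n\gamma^2/n^2$. Markov's inequality does the rest.

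The companion theorem (their Theorem~5.3) concerns $q$-replicator dynamics. It was stated for mixed strategies, and a later version of the paper \citep{AMPPrev}, which we call \emph{the revision}, states it for behavioural strategies. We prove the behavioural statement for all $q\ge0$ and the mixed statement for $q=0$. For every $q>0$ we give a counterexample to the mixed statement.

\subsection{Relation to the Literature}

The $Q$-learning proof of \citet{AMPP} groups the visits to each state into overlapping windows. It shows that two explorations are unlikely to share a window, and then unrolls the update rule so that the contraction over a window can offset one shock. Our proof has no windows, no unrolling and no need for contraction. Their $q$-replicator proof establishes a variational characterisation of strict equilibria by a long case analysis, and then adapts a convergence proof for projected gradient dynamics. We replace these steps by an identity on one simplex and a direct estimate of the noise.

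The revision allows stepsizes of order $n^{-p}$ and exploration rates of order $t^{-r}$ when $p>1/2$ and $p+r>1$. The second condition is the summability that drives our proof. Under perfect monitoring we dispense with the first, and use no martingale theory. The revision also treats public monitoring and ties during punishments, and the use of strict incentives at every history to confine the behavioural dynamics is due to it.\footnote{Our account of the revision rests on its main text. We have not consulted its appendices.}

Several ingredients are standard. Sup-norm estimates for $Q$-learning, and the device of subtracting the accumulated noise that we use under imperfect monitoring, appear in \citet{tsitsiklis}. Our handling of noisy gradients follows \citet{robbins} and \citet{giannou}. \citet{zhang} analyse exact gradient play state by state near a strict equilibrium, assuming that all states are visited. Persistence of collusion among $Q$-learners is proved by \citet{bertrand} for self-play in the prisoner's dilemma, and by \citet{chica} for pricing games in which experimentation stops. Our counterexample uses drift along a set of outcome-equivalent profiles, a mechanism familiar from \citet{gale}.

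\section{The Game Model}

The stage game has a finite set $N$ of players, finite action sets $A_i$, and rewards $R_i:A\to[-M,M]$, where $A=\prod_iA_i$. It is played in periods $t=1,2,\dots$ with discount factor $\delta\in(0,1)$. Monitoring is perfect except in Section~\ref{sec:imperfect}.

Players recall $\ell$ periods. The \emph{state} $s_t\in S=\bigcup_{k=0}^{\ell}A^k$ lists the last $\ell$ action profiles, or all of them if fewer have been played. Thus $s_1=\varnothing$ and $s_{t+1}=f(s_t,a_t)$ for a fixed map $f$. A \emph{pure} strategy of player $i$ is a map $S\to A_i$. A \emph{behavioural} strategy is a map $S\to\Delta(A_i)$, and a \emph{mixed} strategy is a distribution over pure strategies. The realised and expected payoffs, normalised to be comparable with stage rewards, are
\[
\hat V_i=(1-\delta)\sum_{t\ge1}\delta^{t-1}R_i(a_t),\qquad V_i(\pi)=\E_\pi[\hat V_i].
\]
For a behavioural profile $\pi$, let $Q_i^\pi(s,a_i)$ be the expected discounted sum of $i$'s rewards, without the factor $1-\delta$, when play starts at $s$, player $i$ first plays $a_i$, and all other choices follow $\pi$. Distances between payoff vectors, and between $Q$-tables, are measured in the sup norm $\|\cdot\|_\infty$. Distances between strategies are measured in the Euclidean norm $\|\cdot\|$.

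\section{Solution Concepts}

\begin{definition}[Strict subgame-perfect equilibrium]
A pure profile $\pi^*$ is a \emph{strict subgame-perfect equilibrium} if its table $Q^*=Q^{\pi^*}$ satisfies
\begin{equation}\label{eq:strict}
Q_i^*(s,\pi_i^*(s))>Q_i^*(s,a_i)\qquad\text{for all $i\in N$, $s\in S$ and $a_i\ne\pi_i^*(s)$.}
\end{equation}
\end{definition}

This is the one-shot form of the requirement that deviations lose strictly in every subgame. Indeed, if \eqref{eq:strict} failed, playing $a_i$ at every visit to $s$ would cost player $i$ nothing. By \eqref{eq:strict}, the table $Q^*$ solves the Bellman equation
\begin{equation}\label{eq:bellman}
Q_i^*(s,a_i)=R_i(a)+\delta\max_{a_i'}Q_i^*(f(s,a),a_i'),\qquad\text{where }a=(a_i,\pi^*_{-i}(s)).
\end{equation}

Let $\tilde W$ be the set of vectors $u\in\operatorname{conv}R(A)$ with $u_i>\min_{a_{-i}}\max_{a_i}R_i(a)$ for every $i$.

\begin{definition}[$\eps$-finite implementation]
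An \emph{$\eps$-finite implementation} of $u\in\tilde W$ is a strict subgame-perfect equilibrium $\pi^*$, for some $\delta$ and $\ell$, with $\|V(\pi^*)-u\|_\infty\le\eps$.
\end{definition}

As in \citet{AMPP}, the learning theorems start from a given implementation. Existence is a separate question about repeated games, which we discuss in Section~\ref{sec:remarks}. Proofs are collected in the appendices.

\section{$Q$-learning: Dynamics and Results}

Fix stepsizes $\alpha_1,\alpha_2,\ldots\in[0,1]$ and exploration rates $1\ge\beta_1\ge\beta_2\ge\dots\ge0$. Player $i$ enters period $t$ with a table $Q_{i,t}:S\times A_i\to\mathbb R$. With probability $\beta_t$, independently of the past and of the other players, she \emph{explores} by drawing $a_{i,t}$ uniformly. Otherwise she plays a maximiser of $Q_{i,t}(s_t,\cdot)$. She then changes only the entry she has used \citep{watkins}:
\begin{align*}
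Q_{i,t+1}(s_t,a_{i,t})&=(1-\alpha_{n_{i,t}})\,Q_{i,t}(s_t,a_{i,t})+\alpha_{n_{i,t}}T_{i,t},\\
T_{i,t}&=R_i(a_t)+\delta\max_{a_i'}Q_{i,t}(s_{t+1},a_i').
\end{align*}
Here $n_{i,t}$ counts her uses of that entry in periods $1,\dots,t$, and $T_{i,t}$ is called the \emph{target}. We write $Q_t=(Q_{i,t})_{i\in N}$, and we write $\pi(Q)=\pi^*$ when $\pi^*$ is the only greedy profile for $Q$.

\subsection{Main Results: $Q$-learning}

\begin{restatable}{theorem}{thmQ}\label{thm:Q}
Let $\eps>0$, and let $\pi^*$ be an $\frac\eps2$-finite implementation of $u\in\tilde W$. There are a neighbourhood $\U$ of $Q^*$ and a constant $C$ such that the following hold for all $Q_1\in\U$ and all schedules $(\alpha_n)$, $(\beta_t)$.
\begin{enumerate}
\item $\PP\bigl(\pi(Q_t)=\pi^*\text{ for all }t\bigr)\ge1-C\sum_n\alpha_n\beta_n$.
\item With probability at least $1-C\beta_1$, the realised payoff vector $\hat V$ is within $\eps$ of $u$. If $\beta_1$ is small enough, then $\E[\hat V]$ is also within $\eps$ of $u$.
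\end{enumerate}
\end{restatable}

Theorem~4.1 of \citet{AMPP} is the case $\alpha_n=\beta_n=\gamma/n$. The two failure probabilities then sum to at most $C(2\gamma^2+\gamma)$, which is below any given $\eta>0$ for small $\gamma$. The schedules of the revision satisfy $\alpha_n\le n^{-p}$ and $\beta_n\le\beta n^{-r}$ with $p+r>1$, so for them the failure probability is $O(\beta)$.

\section{$q$-Replicator: Dynamics and Results}

The players now revise their strategies between \emph{episodes}, each of which is a play of the repeated game. The space $\Pi$ of profiles is a product of simplices, which we call \emph{blocks}. Let $g(\pi)$ collect the gradients of the players' payoffs with respect to their own strategies.
\begin{itemize}
\item With mixed strategies there is one block per player. The coordinate of $g(\pi)$ at a pure strategy $e$ of player $i$ is $V_i(e,\pi_{-i})$.
\item With behavioural strategies there is one block per pair $(i,s)$. By the policy gradient formula \citep{sutton,zhang}, the coordinate at $a_i$ is
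\begin{equation}\label{eq:pg}
d^\pi(s)\,Q_i^\pi(s,a_i),\qquad\text{where } d^\pi(s)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\PP_\pi(s_t=s).
\end{equation}
\end{itemize}

\begin{definition}[$q$-gradient]
Let $q\ge0$, with $0^0=1$. On a block where $\pi$ and $g(\pi)$ have coordinates $(x_j)$ and $(g_j)$, the \emph{$q$-gradient} $v(\pi)$ has coordinates
\[
v_j=x_j^q\,(g_j-\bar g),\qquad \bar g=\frac{\sum_kx_k^qg_k}{\sum_kx_k^q}.
\]
\end{definition}

With $t$ now indexing episodes, the dynamics are
\[
\pi_{t+1}=\proj_\Pi(\pi_t+\gamma_t\hat v_t),\qquad \hat v_t=v(\pi_t)+b_t+U_t .
\]
The projection is Euclidean, so it acts on each block separately. Let $\F_t$ be the history at the start of episode $t$. The bias $b_t$ is $\F_t$-measurable with $\|b_t\|\le B_t$, and the noise satisfies $\E[U_t\mid\F_t]=0$ and $\E[\|U_t\|^2\mid\F_t]\le\sigma_t^2$. We keep the assumptions of \citet{AMPP}, and call stepsizes and estimators \emph{admissible} when they satisfy them:
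\[
\gamma_t=\frac{\gamma}{(t+m)^p},\qquad B_t=O(t^{-\ell_b}),\qquad \sigma_t=O(t^{\ell_\sigma}),
\]
where $m\ge0$, $p\in(\frac12,1]$, $p+\ell_b>1$ and $p-\ell_\sigma>\frac12$. We use only two consequences:
\begin{equation}\label{eq:theta}
\sum_t\gamma_t=\infty,\qquad \theta:=\sum_t\bigl(\gamma_tB_t+\gamma_t^2(1+B_t^2+\sigma_t^2)\bigr)\to0\quad\text{as }\gamma\to0.
\end{equation}

\subsection{Main Results: $q$-replicator}

A state $s$ is \emph{on path} if $d^{\pi^*}(s)>0$. Let $\Psi\subseteq\Pi$ be the set of profiles that generate the same play as $\pi^*$. A behavioural profile lies in $\Psi$ when it agrees with $\pi^*$ on path. A mixed profile lies in $\Psi$ when every pure strategy it uses does so.

\begin{restatable}{theorem}{thmRep}\label{thm:rep}
Let $\pi^*$ be an $\eps$-finite implementation of $u\in\tilde W$. Consider admissible $q$-replicator dynamics, either in behavioural strategies with any $q\ge0$, or in mixed strategies with $q=0$. There is a neighbourhood $\U$ of $\pi^*$ such that, for every $\eta>0$, every small enough $\gamma$ and every $\pi_1\in\U$, with probability at least $1-\eta$:
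\begin{enumerate}
\item $\dist(\pi_t,\Psi)\to0$;
\item $V(\pi_t)$ converges to $V(\pi^*)$, which is within $\eps$ of $u$.
\end{enumerate}
\end{restatable}

The neighbourhood does not depend on $\eta$. The next result shows that the restriction on $q$ for mixed strategies cannot be removed.

\begin{proposition}\label{prop:counter}
There is a $2\times2$ stage game which, for every $\delta\in(\frac23,1)$, has a one-recall strict subgame-perfect equilibrium $\pi^*$ with $V(\pi^*)\in\tilde W$ and the following property. There are mixed profiles $\pi_1$ arbitrarily close to $\pi^*$ such that $\PP(\dist(\pi_t,\Psi)\to0)=0$ for all $\gamma\le\frac18$, in each of these cases:
\begin{enumerate}
\item[(a)] $q\ge2$, with exact $q$-gradients and any admissible stepsizes;
\item[(b)] $q>0$, with $\gamma_t=\gamma t^{-3/4}$ and a suitable admissible unbiased estimator.
\end{enumerate}
\end{proposition}

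\section{Imperfect Monitoring}\label{sec:imperfect}

Suppose that the players share a finite public state, such as the last $\ell$ public signals. Given the past and $a_t$, the rewards and the next state are drawn from a law that depends only on $(s_t,a_t)$. Rewards still lie in $[-M,M]$, and targets use realised rewards. Condition \eqref{eq:strict} now describes a strict perfect public equilibrium $\pi^*$.

The behavioural case of Theorem~\ref{thm:rep} holds with the same proof. For $Q$-learning, targets are now random even when nobody explores, and one further step handles this.

\begin{proposition}\label{prop:public}
There are a neighbourhood $\U$ of $Q^*$ and constants $\bar\beta,C>0$ such that, whenever $Q_1\in\U$ and $\beta_1\le\bar\beta$,
\[
\PP\bigl(\pi(Q_t)=\pi^*\text{ for all }t\bigr)\ge1-C\sum_n\alpha_n^2 .
\]
\end{proposition}

Exploration need not vanish here. In particular, Theorem~4.1 of \citet{AMPP} also holds for a small constant exploration rate.

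\section{Remarks}\label{sec:remarks}

\textbf{Existence of Implementations.} Some hypothesis on the stage game is necessary, as the three-player example of \citet{fm} shows. With two players, each having at least two actions, every $u\in\tilde W$ has an $\eps$-finite implementation for all $\delta$ near $1$ \citep[Addendum, Theorem~3, credited there to Barlo, Carmona and Sabourian]{mo}. For any number of players, if $\tilde W$ has nonempty interior, Theorem~1 of \citet{barlo} gives a pure finite-recall subgame-perfect equilibrium with payoff within $\eps$ of $u$ for all $\delta$ near $1$. The revision observes that this equilibrium is strict except where a minmaxed player has several best replies. We do not treat such ties, and none of our proofs uses these existence results.

\medskip\noindent
\textbf{Heterogeneous Learners.} The behavioural proof of Theorem~\ref{thm:rep} treats each block separately. Each player may therefore use her own $q$ and her own stepsizes, provided they satisfy \eqref{eq:theta}. For behavioural strategies, this confirms the conjecture on player-specific values of $q$ in \citet[Section~8.2]{AMPP}.

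\section{Directions for future work}

For $0<q<2$, Proposition~\ref{prop:counter} relies on a specially chosen estimator. It would be useful to know which additional conditions on estimators and stepsizes restore convergence in mixed strategies in that range.

\section{Conclusion}

Near a strict equilibrium, the undisturbed learning rule does not increase the distance to that equilibrium, and the disturbances have a small total. These two facts prove both learning theorems. The first fact fails for mixed strategies with $q>0$, and in that case the theorem fails too.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:Q}}\label{app:Q}

\thmQ*

\begin{proof}
By \eqref{eq:strict}, there is $\rho>0$ such that $\|Q-Q^*\|_\infty\le2\rho$ implies $\pi(Q)=\pi^*$. Let $\U$ be the open ball of radius $\rho$ around $Q^*$, and let $K=\rho+M/(1-\delta)$. Since $\|Q_1\|_\infty\le K$ and $M+\delta K\le K$, all entries and targets stay in $[-K,K]$. Let $I_{i,t}$ be the indicator that some opponent of $i$ explores in period $t$, and put
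\[
Z=2K\sum_{i\in N}\sum_{t\ge1}\alpha_{n_{i,t}}I_{i,t}.
\]

\textbf{Part One: if $Z\le\rho$, the greedy policy never changes.} Suppose that $\pi(Q_t)=\pi^*$. If $I_{i,t}=0$, the opponents of $i$ play $\pi^*_{-i}(s_t)$, so \eqref{eq:bellman} gives
\[
|T_{i,t}-Q_i^*(s_t,a_{i,t})|\le\|Q_t-Q^*\|_\infty .
\]
The new entry is a convex combination of the old entry and the target, so it obeys the same bound. If $I_{i,t}=1$, the entry moves by at most $2K\alpha_{n_{i,t}}$. Hence
\begin{equation}\label{eq:step}
\|Q_{t+1}-Q^*\|_\infty\le\|Q_t-Q^*\|_\infty+2K\sum_{i\in N}\alpha_{n_{i,t}}I_{i,t}.
\end{equation}
If $Z\le\rho$, induction gives $\|Q_t-Q^*\|_\infty\le\rho+Z\le2\rho$, and so $\pi(Q_t)=\pi^*$, for every $t$.

\textbf{Part Two: $Z$ is small.} The count $n_{i,t}$ is determined by the past and by $i$'s own action, so it is independent of $I_{i,t}$. Also $n_{i,t}\le t$, so $\beta_t\le\beta_{n_{i,t}}$. Therefore
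\[
\E[\alpha_{n_{i,t}}I_{i,t}]\le|N|\,\beta_t\,\E[\alpha_{n_{i,t}}]\le|N|\,\E[\alpha_{n_{i,t}}\beta_{n_{i,t}}].
\]
As $t$ varies, $n_{i,t}$ takes each value at most $|S||A_i|$ times, once for each entry of $i$'s table. Summing over $t$ and $i$ and applying Markov's inequality,
\[
\PP(Z>\rho)\le\frac{\E[Z]}{\rho}\le\frac{2K|N||S|\sum_i|A_i|}{\rho}\sum_{n\ge1}\alpha_n\beta_n .
\]
This proves the first claim.

\textbf{Part Three: payoffs.} Choose $L$ with $2M\delta^L\le\eps/4$. With probability at least $1-|N|L\beta_1$, nobody explores in the first $L$ periods. By \eqref{eq:step}, play then follows $\pi^*$ in those periods. Thus $\|\hat V-V(\pi^*)\|_\infty\le\eps/4$, and $\|\hat V-u\|_\infty\le3\eps/4$. Since $\|\hat V-V(\pi^*)\|_\infty\le2M$ always, we also have $\|\E[\hat V]-u\|_\infty\le3\eps/4+2M|N|L\beta_1$, which is at most $\eps$ for small $\beta_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}}

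\thmRep*

We need one lemma for the drift and one for the noise.

\begin{lemma}\label{lem:drift}
Index a block by $j=0,1,\dots$, and let $e_0$ be its vertex with index $0$. If $x_0\ge\frac12$ and $g_0-g_j\ge c\ge0$ for all $j\ne0$, then $\langle v,x-e_0\rangle\le-c\sum_{j\ne0}x_j^{q+1}$.
\end{lemma}

\begin{proof}
Write $g_j-\bar g=(g_j-g_0)+(g_0-\bar g)$ and $x_0-1=-\sum_{j\ne0}x_j$. This gives
\[
\langle v,x-e_0\rangle=-\sum_{j\ne0}x_j^{q+1}(g_0-g_j)-(g_0-\bar g)\sum_{j\ne0}x_j(x_0^q-x_j^q).
\]
The claim follows because $g_0\ge\bar g$ and $x_0\ge x_j$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $x_t$ be one block of $\pi_t$, or all of $\pi_t$, and let $v_t$ be the corresponding part of $v(\pi_t)$. Let $z_t$ be an $\F_t$-measurable point of the same simplex, or of $\Pi$ respectively. Then
\[
\|x_{t+1}-z_t\|^2\le\|x_t-z_t\|^2+2\gamma_t\langle v_t,x_t-z_t\rangle+\xi_t,
\]
where $\sum_t\xi_t$ converges almost surely, and $\xi^*=\sup_T|\sum_{t\le T}\xi_t|$ satisfies $\E[\xi^*]=O(\theta+\sqrt\theta)$ uniformly in $\pi_1$.
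\end{lemma}

\begin{proof}
Projection does not increase the distance to $z_t$. Restricting all vectors to the relevant coordinates, we may therefore take
\[
\xi_t=2\gamma_t\langle U_t,x_t-z_t\rangle+2\gamma_t\langle b_t,x_t-z_t\rangle+\gamma_t^2\|\hat v_t\|^2 .
\]
As $\Pi$ and $v$ are bounded, the expected absolute values of the last two terms sum to $O(\theta)$. The first terms are martingale differences with total variance $O(\theta)$.\footnote{If $\F_{t+1}$ records only $\pi_1,\dots,\pi_{t+1}$, replace the three terms by their conditional expectations given $\F_{t+1}$. This preserves the inequality and the moment bounds.} The martingale convergence theorem and Doob's $L^2$ inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
The function $V$ is continuous on the compact set $\Pi$ and equals $V(\pi^*)$ on $\Psi$, so the first claim implies the second.

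\textbf{Part One: behavioural strategies.} Both $Q^\pi$ and $d^\pi$ are continuous in $\pi$. By \eqref{eq:strict}, there are $c>0$ and $r\in(0,\frac12]$ such that, whenever every block of $\pi$ is within $r$ of the same block of $\pi^*$,
\[
Q_i^\pi(s,\pi_i^*(s))-Q_i^\pi(s,a_i)\ge c\quad\text{and}\quad d^\pi(s)\ge\tfrac12d^{\pi^*}(s)
\]
for all $i$, $s$ and $a_i\neq\pi_i^*(s)$. Let $\U$ be the set of profiles whose blocks are all within $r/2$ of those of $\pi^*$.

Consider a block $x_t=\pi_{i,t}(\cdot\mid s)$. Give $\pi_i^*(s)$ the index $0$, and put $D_t=\|x_t-e_0\|^2$. If $D_t\le r^2$ for all blocks, then \eqref{eq:pg} and the two lemmas give, for each block,
\begin{equation}\label{eq:descent}
D_{t+1}\le D_t-c\,d^{\pi^*}(s)\,\gamma_t\sum_{j\ne0}x_{t,j}^{q+1}+\xi_t .
\end{equation}
Take $\gamma$ small. By \eqref{eq:theta} and Markov's inequality, with probability at least $1-\eta$ every block has $\xi^*\le r^2/2$ and a convergent series $\sum_t\xi_t$. We work on this event. By induction, $D_t\le D_1+\xi^*\le r^2$ for all blocks and all $t$, so \eqref{eq:descent} always holds.

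The sequence $D_t-\sum_{k<t}\xi_k$ is then non-increasing and bounded below, so $D_t$ converges. If $s$ is on path, summing \eqref{eq:descent} gives $\sum_t\gamma_t\sum_{j\ne0}x_{t,j}^{q+1}<\infty$. As $\sum_t\gamma_t=\infty$, the limit of $D_t$ must be $0$. Hence $\dist(\pi_t,\Psi)\to0$.

\textbf{Part Two: mixed strategies, $q=0$.} Call a pure strategy $e$ of player $i$ \emph{conforming} if it agrees with $\pi_i^*$ on path. For such $e$, we have $V_i(e,\bar\pi_{-i})=V_i(\pi^*)$ at every $\bar\pi\in\Psi$. For any other $e$, telescoping along the play of $(e,\pi^*_{-i})$ gives
\[
V_i(\pi^*)-V_i(e,\pi^*_{-i})=(1-\delta)\sum_{k\ge1}\delta^{k-1}\bigl(Q_i^*(s_k,\pi_i^*(s_k))-Q_i^*(s_k,e(s_k))\bigr)>0 .
\]
Let $\Lambda$ be a Lipschitz constant of $g$. By continuity, we can choose $c,r>0$ with $\Lambda r\le c$ such that $V_i(e,\bar\pi_{-i})\le V_i(\pi^*)-4c$ whenever $e$ is not conforming and $\|\bar\pi-\pi^*\|\le r$.

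Suppose that $\|\pi-\pi^*\|\le r$. Let $\bar\pi$ be the projection of $\pi$ onto the convex set $\Psi$, so that $\|\bar\pi-\pi^*\|\le r$. Let $\mu$ be the total mass that the players put on non-conforming strategies. Moving this mass to $\pi^*$ shows that $\dist(\pi,\Psi)\le2\mu$. On each block, $v$ and $g$ differ by a constant. Hence, for $z=\pi^*$ and for $z=\bar\pi$,
\begin{align*}
\langle v(\pi),\pi-z\rangle&=\langle g(\bar\pi),\pi-z\rangle+\langle g(\pi)-g(\bar\pi),\pi-z\rangle\\
&\le-4c\mu+\Lambda r\dist(\pi,\Psi)\le-c\dist(\pi,\Psi).
\end{align*}

Let $\U$ be the ball of radius $r/2$ around $\pi^*$, and apply Lemma~\ref{lem:noise} with $z_t=\pi^*$. As in Part One, with probability at least $1-\eta$ we have $\|\pi_t-\pi^*\|\le r$ for all $t$ and $\sum_t\gamma_t\dist(\pi_t,\Psi)<\infty$. On this event, the lemma with $z_t=\bar\pi_t$ gives $\dist(\pi_{t+1},\Psi)^2\le\dist(\pi_t,\Psi)^2+\xi_t'$, where $\sum_t\xi'_t$ converges almost surely. So $\dist(\pi_t,\Psi)$ converges, and its limit must be $0$.
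\end{proof}

\subsection{Proof of Proposition~\ref{prop:public}}

\begin{proof}
Take $\rho$, $\U$ and $K$ from Appendix~\ref{app:Q}. Put $\kappa=(1-\delta)\rho/3$ and $\bar\beta=\kappa/(2K|N|)$. Let $\bar T_{i,t}$ be the mean of $T_{i,t}$ given the past and $a_{i,t}$. Equation \eqref{eq:bellman} now holds in expectation. If $\pi(Q_t)=\pi^*$, splitting on whether an opponent explores gives
\[
|\bar T_{i,t}-Q_i^*(s_t,a_{i,t})|\le\delta\|Q_t-Q^*\|_\infty+\kappa .
\]
Define tables $Y_t$ by starting from $Y_1=0$ and adding $\alpha_{n_{i,t}}(T_{i,t}-\bar T_{i,t})$ to the entry that $i$ updates in period $t$. Each entry of $Y_t$ is a martingale with variance at most $4K^2\sum_n\alpha_n^2$. By Doob's inequality, $\sup_t\|Y_t\|_\infty\le\kappa$ with probability at least $1-C\sum_n\alpha_n^2$, for a suitable constant $C$.

On this event we show by induction that $X_t=Q_t-Q^*-Y_t$ satisfies $\|X_t\|_\infty\le\rho$. This is true for $t=1$. If it holds at $t$, then $\|Q_t-Q^*\|_\infty\le\rho+\kappa$, so $\pi(Q_t)=\pi^*$. At the entry that $i$ updates,
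\[
X_{t+1}=(1-\alpha_{n_{i,t}})X_t+\alpha_{n_{i,t}}\bigl(\bar T_{i,t}-Q^*-Y_t\bigr).
\]
The last bracket has absolute value at most $\delta(\rho+\kappa)+2\kappa\le\rho$, which completes the induction.
\end{proof}

\section{Mixed Strategies}

\subsection{A strict subgame-perfect equilibrium that does not attract}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take the following game of chicken, in which both minmax values equal $2$.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & $C$ & $D$\\ \hline
$C$ & $3,3$ & $2,4$\\ \hline
$D$ & $4,2$ & $0,0$\\ \hline
\end{tabular}
\end{center}
In $\pi^*$, each player uses the Pavlov strategy \citep{nowak}: play $D$ after $(C,D)$ or $(D,C)$, and play $C$ otherwise. The gap in \eqref{eq:strict} is $3\delta-1$ where $C$ is prescribed and $3\delta-2$ where $D$ is prescribed. So $\pi^*$ is strict for $\delta>\frac23$, and $V(\pi^*)=(3,3)\in\tilde W$.

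Let player~1 put mass $x$ on `always $C$' and let player~2 put mass $y$ on `always $D$', with the remaining mass on Pavlov. With $\lambda=2\delta/(1+\delta)\in(0,1)$, the repeated-game payoffs are:
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & Pavlov & always $D$\\ \hline
Pavlov & $3,3$ & $2-\lambda,\ 4-2\lambda$\\ \hline
always $C$ & $3,3$ & $2,4$\\ \hline
\end{tabular}
\end{center}
For $q>0$, the $q$-gradient vanishes at unused strategies. We allow only a scalar noise $\nu_t$, which is added to player~2's estimate for `always $D$' and subtracted from her estimate for Pavlov. The dynamics then stay on this face of $\Pi$. Writing $[\,\cdot\,]$ for truncation to the unit interval, they read
\begin{align*}
x_{t+1}&=\bigl[x_t+\gamma_t\lambda\,w(x_t)\,y_t\bigr],\\
y_{t+1}&=\bigl[y_t+\gamma_tw(y_t)h(x_t)+\gamma_t\nu_t\bigr],
\end{align*}
where
\[
w(z)=\frac{z^q(1-z)^q}{z^q+(1-z)^q}\le z^q,\qquad h(x)=1-2\lambda(1-x)\in[-1,1].
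\]
Fix any $x_1,y_1\in(0,1)$. Convergence to $\Psi$ requires $y_t\to0$. The sequence $x_t$ is non-decreasing, and $w$ is positive and continuous on $(0,1)$. Consequently,
\begin{equation}\label{eq:escape}
\sum_t\gamma_ty_t=\infty\quad\Longrightarrow\quad x_t\to1\quad\Longrightarrow\quad h(x_t)>0\text{ for all large }t.
\end{equation}

\textbf{Part (a).} Here $\nu_t=0$ and $w(y)\le y^2$, so $y_{t+1}\ge y_t(1-\gamma_ty_t)>0$. If $\sum_t\gamma_ty_t<\infty$, this keeps $y_t$ bounded away from $0$. Otherwise $y_t$ is eventually non-decreasing, by \eqref{eq:escape}. In both cases $y_t\not\to0$.

\textbf{Part (b).} Put $k=2-\min(q,1)\in[1,2)$ and $J_t=\gamma t^{-1/4}$. Let $\zeta_1,\zeta_2,\dots$ be independent, where $\zeta_t$ takes each of the values $\pm1$ with probability $\frac12t^{k/4-1}$ and is $0$ otherwise. Set $\nu_t=6\sqrt t\,\zeta_t$ if $y_t\le J_t$, and $\nu_t=0$ otherwise. This noise has conditional mean $0$ and conditional variance at most $36t^{k/4}$. It is admissible, since $\frac34-\frac k8>\frac12$.

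Let $y_t'$ be the value that $y_{t+1}$ would take if $\nu_t$ were $0$. Then $y_t'\ge y_t-\gamma_ty_t^q$. Convexity of $y\mapsto y^k$ and $k-1+q\ge1$ give $(y_t')^k\ge y_t^k-2\gamma_ty_t$. If $y_t>J_t$, then $y_{t+1}=y'_t$ and $\gamma_ty_t\ge\gamma^2/t$. If $y_t\le J_t$, then $\gamma_t\nu_t=6J_t\zeta_t$. Since $\gamma_t\le J_t\le\frac18$, we then have $y_t'\le2J_t$, while $\zeta_t=1$ forces $y_{t+1}\ge5J_t$. In this second case,
\[
\E[y_{t+1}^k\mid\F_t]-(y_t')^k\ge\tfrac12t^{k/4-1}(5^k-2\cdot2^k)J_t^k\ge\frac{\gamma^2}{2t}.
\]
So in both cases
\[
\E[y_{t+1}^k\mid\F_t]\ge y_t^k-3\gamma_ty_t+\frac{\gamma^2}{2t}.
\]
For $H\in\mathbb N$, let $\tau$ be the first $t$ with $\sum_{j\le t}\gamma_jy_j>H$. Sum the last inequality over $t<\min(\tau,T)$, take expectations, and let $T\to\infty$. This gives $\E\bigl[\sum_{t<\tau}\gamma^2/(2t)\bigr]\le1+3H$, so $\tau$ is almost surely finite. As $H$ was arbitrary, $\sum_t\gamma_ty_t=\infty$ almost surely.

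By \eqref{eq:escape}, $h(x_t)>0$ from some time on. By the Borel--Cantelli lemma, $\zeta_t=1$ infinitely often, so $y_t>J_t$ at some later time. From then on the noise stays off and $y_t$ is non-decreasing, because $J_t$ decreases. Hence $y_t\not\to0$ almost surely.
\end{proof}

The example also locates the gap in the original argument. The variational lemma of \citet[Appendix~A.3]{AMPP} asserts that $\langle v(\pi),\pi-\pi^*\rangle<0$ for all mixed $\pi\notin\Psi$ near $\pi^*$. Here this inner product equals $2y\bigl(\lambda x\,w(x)+w(y)h(x)\bigr)$. For every $q>0$ and $x\in(0,1)$, it is positive once $y>0$ is small enough.

\end{document}
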